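# Learning from a lot with a binary response: sharp rates for empirical Bayes in logistic ridge regression with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately empirical Bayes learns the penalty of logistic ridge regression, for every sample size $n$, number of variables $p$ and covariance matrix of the variables. We assume Gaussian predictors, no intercept, and a correctly specified Gaussian prior whose variance lies in a known compact range. Scale the covariance to have eigenvalues $\lambda_k$ with sum one, and let $v$ be the sum of those above $1/n$. Then the maximum marginal likelihood estimator of the prior variance has error $O_P(J^{-1/2})$, where
$$J=\sum_k\min(1,n\lambda_k)^2+nv^3(1-v)^2 ,$$
and no estimator improves on the order $\min(1,J^{-1/2})$. For independent variables, learning stops when $p$ reaches order $n^2$. A single common factor restores the root-$n$ rate however large $p$ is, an effect that is absent under the probit link.

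When $v$ is bounded away from zero, we also obtain the rate for any number $G$ of co-data hyper-parameters, up to a logarithmic factor in $G$. Finally, with one hyper-parameter, posterior intervals for individual risks are asymptotically calibrated if $J\to\infty$. If $J$ stays bounded and $v$ stays away from one, no procedure gives conditionally calibrated limits.

## 1 Introduction

Many clinical prediction problems have a binary response and far more variables than samples. Logistic ridge regression is a common choice there, and empirical Bayes (EB) tunes it by estimating the prior variance of the coefficients. The usual argument for EB is that each variable contributes some information on the prior, so that a large $p$ is an asset.

Van de Wiel et al. (2017) point out that this argument lacks theory. They ask how the quality of an EB estimator depends on $n$, $p$ and the correlation between the variables. Their theorem gives the answer for a moment estimator in the linear model, with Gaussian predictors, known error variance and $p<n-3$. Their simulation on interval estimation, however, uses logistic regression with co-data. In that model the marginal likelihood has no closed form, and the marginal distribution of a single response says nothing about the prior variance.

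We keep the Gaussian predictors and answer the question for the logistic model and the exact marginal likelihood. There is no restriction on $n$, $p$ or the eigenvalues of the correlation matrix, and the estimator does not need to know that matrix.

The data turn out to hold two kinds of information on the prior. The first is familiar: samples with similar predictors have similar responses. The second comes from the shape of the risk curve. Variables whose effects cannot be learned act as Gaussian noise on the linear predictor. Such noise flattens a probit curve without changing its shape, but it does change the shape of a logistic curve. If part of the linear predictor can be learned, this change is visible and reveals the size of the remaining part. We quantify both sources, show that together they account for all the information up to a constant factor, and show that marginal likelihood uses both.

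Section 2 gives the setting and Section 3 discusses earlier theory. Section 4 treats one penalty parameter, Section 5 co-data and Section 6 intervals. The proofs are in the Appendix.

## 2 Empirical Bayes for logistic ridge regression

Let $F(x)=e^x/(1+e^x)$. The rows $X_1,\dots,X_n$ of $X$ and the vector $\beta$ are independent, and
$$X_i\sim N(0,\Sigma),\qquad \beta\sim N(0,T),\qquad Y_i\mid X,\beta\ \overset{\text{ind}}{\sim}\ \text{Bernoulli}(F(X_i\beta)). \tag{1}$$
Throughout, $\Sigma$ is positive definite and, for fixed $0<a_0<a_1$,
$$\operatorname{tr}\Sigma=1,\qquad a_0I\preceq T\preceq a_1I. \tag{2}$$
Standardized variables are thus divided by $\sqrt p$. For $T=\tau^2I$, the ridge penalty is $1/\tau^2$ and $\tau^2$ is the variance of the linear predictor. Hence the total signal stays bounded as $p$ grows.

We write $\mathcal D=(X,Y)$ for the data and $P_T$ for the joint law in (1). With $\mathcal L(\beta)$ the likelihood, the marginal likelihood is $\mathrm{ML}(T)=\int\mathcal L(\beta)\,N(d\beta;0,T)$. Given a compact family $\mathcal T$ of matrices satisfying (2), the EB estimator $\hat T$ is any maximizer of $\mathrm{ML}$ over $\mathcal T$.

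Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$. Let $P$ project on the eigenvectors with $n\lambda_k>1$, which are the directions in which $\beta$ can be learned. Put
$$Q=I-P,\qquad \Sigma_L=Q\Sigma,\qquad M=P+n\Sigma_L,\qquad v=\operatorname{tr}P\Sigma .$$
So $v$ is the learnable share of the variance. The two kinds of information are measured by
$$J_1=\operatorname{tr}M^2=\sum_k\min(1,n\lambda_k)^2,\qquad J_2=nv^3(1-v)^2,\qquad J=J_1+J_2. \tag{3}$$

## 3 Earlier theory on EB

Most results concern the linear model. Jiang et al. (2016) and Dicker and Erdogdu (2017) study likelihood estimators of variance components, and Ignatiadis and Lolas (2020) study group-wise ridge penalties. For non-Gaussian priors, Lee and Deb (2026) obtain limit distributions when $p=o(n)$, and Fan et al. (2026) find the sample size needed to learn the whole prior. Veerman et al. (2019) compare estimators of the ridge penalty numerically, also for generalized linear models.

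For a binary response, Jiang (2013) proves consistency of maximum likelihood with crossed random effects. Bonnet (2016) proves consistency of the heritability estimator of Golan et al. (2014) for independent variables with $n/p$ converging to a positive constant. Kong and Valiant (2018) show that of order $\sqrt p$ samples suffice to estimate the signal strength of a logistic model with independent Gaussian predictors. Our result for $\Sigma=I/p$ agrees with this threshold. Chen et al. (2024) develop moment estimators for $p$ proportional to $n$. The last two papers use the fact that $E(YX)$ is proportional to $\Sigma\beta$ (Brillinger, 1982), and so do we.

The contrast between logit and probit has a precedent in measurement error models. There, a Gaussian error variance is identifiable under the logistic link but not under the probit link (Küchenhoff, 1995). We are not aware of earlier work that measures this effect in high dimensions, or that gives the rate for the logistic marginal likelihood estimator under a general covariance matrix.

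## 4 Accuracy of the EB estimator

### 4.1 One penalty parameter

**Theorem 1.** Assume (1) and (2), and let $\mathcal T=\{\tau^2I:a_0\le\tau^2\le a_1\}$.

(i) For each $\varepsilon>0$ there is $C=C(\varepsilon,a_0,a_1)$ such that, for all $n,p,\Sigma$ and $\tau^2\in[a_0,a_1]$,
$$P_{\tau^2I}\big(|\hat\tau^2-\tau^2|>CJ^{-1/2}\big)\le\varepsilon .$$
The same holds for a draw from the posterior of $\tau^2$ under a hyper-prior on $[a_0,a_1]$ whose density is bounded away from zero and infinity. In that case $C$ also depends on these bounds.

(ii) There is $c=c(a_0,a_1)>0$ with the following property. For each $\tau^2\in[a_0,a_1]$ there is a second value in $[a_0,a_1]$ such that every estimator errs by at least $c\min(1,J^{-1/2})$, with probability at least $1/4$, under one of the two. This includes estimators that use $\Sigma$.

*Proof:* See the Appendix.

**Corollary.** Along any sequence of $(n,p,\Sigma)$, a uniformly consistent estimator of $\tau^2\in[a_0,a_1]$ exists if and only if $J\to\infty$. In that case $\hat\tau^2$ is one.

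The term $J_2$ depends on the link.

**Proposition.** If $F$ in (1) is replaced by the normal distribution function, then Theorem 1(ii) holds with $J_1$ in place of $J$.

*Proof:* See the Appendix.

### 4.2 The effect of $p$ and of correlation

The table evaluates (3) for standardized variables.

| Correlation structure | Range | Order of $J$ |
|---|---|---|
| Independent | all $p$ | $\min(p,\ n^2/p)$ |
| Blocks of size $b$, correlation $\rho\ge 0$ | $p\ge nb$ | $n^2\{1+(b-1)\rho^2\}/p$ |
| Common correlation $\rho$ | $p\ge n$, $1/n<\rho\le1/2$ | $1+n^2/p+n\rho^3$ |

With independent variables, a larger $p$ helps until $p$ is of order $n$ and harms after that. Block correlation postpones the loss.

A common correlation changes the picture. For fixed $\rho$, the error is of order $n^{-1/2}$ for all $p\ge n$. For $p\ge n^2$, consistency is possible exactly when $n\rho^3\to\infty$. By the Proposition, the probit model allows no consistent estimator for such $p$, even at fixed $\rho$.

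## 5 EB when using co-data

Co-data lead to a family $\mathcal T$ with several hyper-parameters, for instance one variance for each of $G$ groups of variables. For a symmetric matrix $A$, define the norms
$$\|A\|_M=\|M^{1/2}AM^{1/2}\|_F,\qquad D(A)^2=\|A\|_M^2+nv^3(\operatorname{tr}A\Sigma_L)^2 .$$
Note that $D(I)^2=J$.

**Theorem 2.** Assume (1), (2) and $v\ge v_0>0$. Let $\mathcal T$ lie in a $G$-dimensional affine space of symmetric matrices.

(i) For each $\varepsilon>0$ there is $C=C(\varepsilon,a_0,a_1,v_0)$ such that, for all $T\in\mathcal T$,
$$P_T\big(D(\hat T-T)^2>CG\log(eG)\big)\le\varepsilon .$$

(ii) Suppose that $\mathcal T$ contains a $D$-ball of radius $\sqrt G$ in that space. Then every estimator $\tilde T$ has $D(\tilde T-T)^2\ge cG$ with probability at least $1/8$ under some $T\in\mathcal T$, where $c=c(a_0,a_1,v_0)>0$. This remains true if $Y$ is replaced by the continuous response $X\beta+\epsilon$ with $\epsilon\sim N(0,I_n)$.

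*Proof:* See the Appendix.

So once a fixed share of the variance is learnable, a binary response gives the rate of a continuous response with known error variance, up to the logarithm.

As an example, take $G$ groups of equal size, a fixed common correlation and $p\ge n$. The squared error for the average of the group variances is $O_P(G\log(eG)/n)$. The squared error for the separate variances, averaged over groups, is $O_P(G\log(eG)\,p/n^2)$.

## 6 Interval estimation

Let $X_0\sim N(0,\Sigma)$ belong to a new individual with risk $q_0=F(X_0\beta)$. Let $\Pi_T$ be the distribution function of $q_0$ given $(\mathcal D,X_0)$ under $P_T$. EB intervals are computed from $\Pi_{\hat T}$. The hybrid approach of Van de Wiel et al. (2017) puts a hyper-prior on the global variance instead. With known group multipliers, which can be absorbed in $\Sigma$, it averages $\Pi_{\tau^2I}$ over the posterior of $\tau^2$.

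**Theorem 3.** Assume (1) and (2), and let $n\to\infty$ with arbitrary sequences $p$, $\Sigma$ and $T$.

(i) Let $\tilde T$ be a possibly randomized estimator that satisfies (2), with $\tilde T-T\to0$ in operator norm, in probability. Then $\sup_u|\Pi_{\tilde T}(u)-\Pi_T(u)|\to0$ in probability. In the setting of Theorem 1, this conclusion holds for both the EB and the hybrid distribution whenever $J\to\infty$.

(ii) In the setting of Theorem 1, suppose that $J$ is bounded and $\limsup v<1$. Then no upper limit $\hat q=\hat q(\mathcal D,X_0)$ satisfies $\Pi_{\tau^2I}(\hat q)\to0.975$ in probability for every $\tau^2\in[a_0,a_1]$.

*Proof:* See the Appendix.

Under (i), every 95% posterior interval, equal-tailed or of highest density, has coverage tending to 95% conditionally on the data and on $X_0$. We make no claim on coverage conditional on the true risk $q_0$. Under (ii) the data lack the required information, so a hyper-prior cannot repair the calibration.

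## 7 Discussion and extensions

For a binary response, the value of many variables depends on their correlation, through the single number $J$. Theorem 1 identifies the rate for all $n$, $p$ and $\Sigma$, and shows that ordinary marginal likelihood attains it.

The results concern orders of magnitude. The feature of the risk curve behind $J_2$ is the derivative $\omega'$ of Lemma 2, which only moves from $2$ to $\pi/2$ as the signal grows from zero to infinity. Large samples may therefore be needed before $J_2$ matters. This information also relies on the logistic link being correct.

The proofs use the Gaussian distribution of the predictors and the absence of an intercept. We have not removed these assumptions or the logarithm in Theorem 2. Co-data with $v\to0$ remain open, as do Laplace and variational approximations to the marginal likelihood.

## 8 Appendix

### 8.1 Notation and standard tools

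Constants $c,C$ depend only on $a_0,a_1$ and, where relevant, on $\varepsilon$ and $v_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the $L^s$ norm. Put $N=\operatorname{rank}P$ and $d=1-v$. Then
$$N\le nv,\qquad \|\Sigma_L\|\le 1/n,\qquad J_1=N+n^2\operatorname{tr}\Sigma_L^2\le N+nd\le n .$$

Let $\ell(y,\eta)=y\eta-\log(1+e^\eta)$ and $\eta_i=X_i\beta$. Write $\ell_i'=Y_i-F(\eta_i)$ and $\ell_i''$ for the derivatives in $\eta$ at $(Y_i,\eta_i)$. Given $(X,\beta)$, both $\ell_i'$ and $\ell_i'^2+\ell_i''$ are centered and bounded by one.

We use the following standard facts.

* **(a)** For $s\ge2$, a vector-valued polynomial of degree at most two in Gaussian variables has $L^s$ norm at most $s$ times its $L^2$ norm. A linear or off-diagonal quadratic form in independent centered variables bounded by one has $L^s$ norm at most $Cs$ times the Euclidean norm of its coefficients.
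* **(b)** A nonzero, nonnegative quadratic form $W$ in centered Gaussian variables satisfies $\Pr(W\le t\,EW)\le\sqrt{et}$.
* **(c)** A density $e^{-U}$ with $\nabla^2U\succeq\Omega\succ0$ has covariance at most $\Omega^{-1}$ (Brascamp and Lieb, 1976). A log-concave density on the line is bounded by the reciprocal of its standard deviation.
* **(d)** A matrix with $n$ independent $N(0,\Gamma)$ rows has expected squared operator norm at most $C(\operatorname{tr}\Gamma+n\|\Gamma\|)$.

### 8.2 Upper bounds on the information

Let $S_A=\frac{\partial}{\partial t}\log\mathrm{ML}(T+tA)\big|_{t=0}$.

**Lemma 1.** Under $P_T$:

(i) $\|S_A\|_s\le Cs^2\big(\|A\|_M+\sqrt n\,|\operatorname{tr}A\Sigma_L|\big)$ for all $s\ge2$;

(ii) if $T=\tau^2I$, then $\|S_I\|_2^2\le CJ$.

*Proof of (i).* The derivative of $\mathrm{ML}$ is the prior mean of $\frac12\operatorname{tr}(A\nabla^2\mathcal L)$. Split $A$ into blocks by $P$ and $Q$. Integrate by parts twice in the block $PAP$ and once in the mixed blocks. This gives $2S_A=E(W_1+2W_2+W_3\mid\mathcal D)$, where, with $K=XQAQX^T$,
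$$W_1=\beta^TT^{-1}PAPT^{-1}\beta-\operatorname{tr}(T^{-1}PAP),\qquad W_2=\sum_i\ell_i'\,X_iQAPT^{-1}\beta,$$
$$W_3=\sum_{i\ne j}K_{ij}\ell_i'\ell_j'+\sum_iK_{ii}(\ell_i'^2+\ell_i'').$$
Direct computation gives
$$EW_1^2\le C\|A\|_M^2,\qquad E|XQAPT^{-1}\beta|^2\le C\|A\|_M^2,$$
$$E\|K\|_F^2=n(n+1)\|\Sigma_L^{1/2}A\Sigma_L^{1/2}\|_F^2+n(\operatorname{tr}A\Sigma_L)^2 .$$
Apply (a) first given $(X,\beta)$, and then to the Gaussian variables.

*Proof of (ii).* Now $W_2=0$, $EW_1^2\le CN$ and $K=XQX^T$. We may assume $d>0$. Since $E\|K-dI\|_F^2\le2J_1$, replacing $K$ by $dI$ changes $W_3$ by at most $C\sqrt{J_1}$ in $L^2$.

Write $\eta_i=h_i+x_i$, with $h_i=X_iP\beta$ and $x_i=X_iQ\beta$. Integration by parts gives $E(\sum_ih_i\ell_i'\mid\mathcal D)=\tau^2E(W_1\mid\mathcal D)$. It therefore suffices to find a constant $|\rho|\le1$ such that
$$d\,\Big\|E\Big(\sum_i\psi_i\,\Big|\,\mathcal D\Big)\Big\|_2\le C\sqrt J,\qquad \psi_i=\psi(Y_i,h_i,x_i)=\ell_i'^2+\ell_i''+\rho h_i\ell_i' . \tag{4}$$

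*Step 1: the part due to independent noise.* Put $\sigma^2=\tau^2d$ and $\bar F(h)=EF(h+\sigma Z)$, with $Z$ standard normal. Take $\rho=-\bar F'''(0)/\bar F'(0)$. Then $|\rho|\le1$, because $|F'''|\le F'$.

For given $(y,h)$, let $\nu$ be the density proportional to $e^{-U}$, where $U(x)=x^2/(2\sigma^2)-\ell(y,h+x)$. Let $\bar\psi(y,h)$ be the mean of $\psi$ under $\nu$. Then
$$\bar\psi(1,h)=\frac{\bar F''(h)+\rho h\bar F'(h)}{\bar F(h)},\qquad \bar\psi(0,h)=-\frac{\bar F''(h)+\rho h\bar F'(h)}{1-\bar F(h)} .$$
The numerator is odd, and its derivative at zero vanishes by the choice of $\rho$. Together with $|\psi|\le1+|h|$, this gives $|\bar\psi|\le C|h|^3$ for all $h$.

Given $\beta$, the variables $\bar\psi_i=\bar\psi(Y_i,h_i)$ are i.i.d. Also $h_i$ and $x_i$ are independent Gaussians, with variances $g_H=\beta^TP\Sigma\beta$ and $g_L=\beta^T\Sigma_L\beta$. The function $\bar\psi$ has mean zero when $y\sim\text{Bernoulli}(\bar F(h))$, and $\Pr(Y_i=1\mid h_i,\beta)$ differs from $\bar F(h_i)$ by at most $C|g_L-\sigma^2|$. Since $g_H$ and $g_L$ are independent,
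$$E\Big(\sum_i\bar\psi_i\Big)^2\le Cn\,Eg_H^3+Cn^2\,Eg_H^3\operatorname{Var}g_L\le C(nv^3+J_1). \tag{5}$$

*Step 2: a Stein equation for the remainder.* Define
$$\alpha(y,h,x)=\frac1{\sigma^2\nu(x)}\int_x^\infty(\psi-\bar\psi)\,\nu,\qquad \gamma=\partial_x\alpha+\ell'\alpha .$$
Differentiation shows that
$$\psi-\bar\psi=x\alpha-\sigma^2\gamma. \tag{6}$$

The function $\psi$ is Lipschitz in $x$ with constant $L=C(1+|h|)$, and $\sigma^2U''\ge1$. Hence the functions $L\sigma^2U'\pm\psi$ are nondecreasing. They therefore have nonnegative $\nu$-covariance with the indicator of $(x,\infty)$. The covariance of $U'$ with this indicator is $\nu(x)$, so $|\alpha|\le L$.

Moreover $\int|x|\nu\le C\sigma$, because $|\ell'|\le1$. Now (6) gives $|\gamma|\le CL(|x|+\sigma)/\sigma^2$. At the sample values, this yields $\|\gamma_i\|_4\le C/\sigma$.

Integrating by parts in $\beta$ along the vector field $\sum_j\alpha_jQX_j^T$ gives
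$$E\Big(\sum_jx_j\alpha_j\,\Big|\,\mathcal D\Big)=\tau^2E\Big(\sum_jK_{jj}\,\partial_x\alpha_j+\sum_{i,j}K_{ij}\ell_i'\alpha_j\,\Big|\,\mathcal D\Big).$$
By (6), it follows that
$$E\Big(\sum_j(\psi_j-\bar\psi_j)\,\Big|\,\mathcal D\Big)=\tau^2E\Big(\sum_j(K_{jj}-d)\gamma_j+\sum_{i\ne j}K_{ij}\ell_i'\alpha_j\,\Big|\,\mathcal D\Big). \tag{7}$$

*Step 3: bounding (7).* The first sum on the right has $L^2$ norm at most $n\|K_{11}-d\|_4\|\gamma_1\|_4\le C\sqrt{J_1}/\sigma$.

The second sum is $\sum_{i\ne j}u_i^Tw_j$, with $u_i=\ell_i'QX_i^T$ and $w_j=\alpha_jQX_j^T$. Given $\beta$, the pairs $(u_i,w_i)$ are i.i.d., and $u_i$ has mean zero and covariance at most $\Sigma_L$. Gaussian integration by parts in $X_jQ$ gives
$$\bar w:=E(w_j\mid\beta)=\Sigma_L\beta\;E(\gamma_j\mid\beta).$$
Write $w_j=(w_j-\bar w)+\bar w$. The second moment of the sum is then at most
$$Cn^2E(w_1^T\Sigma_Lw_1)+Cn^3E(\bar w^T\Sigma_L\bar w)\le Cn^2\operatorname{tr}\Sigma_L^2+Cn^3\sigma^{-2}\operatorname{tr}\Sigma_L^3\le CJ_1/\sigma^2 .$$
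Since $d/\sigma\le C$, these two bounds and (5) prove (4). ∎

### 8.3 Moments of the signed predictors

Put $\xi_i=(2Y_i-1)\Sigma^{-1/2}X_i^T$ and $g=\beta^T\Sigma\beta$. Define
$$\omega(g)=\{2EF'(\sqrt g\,Z)\}^{-2},\qquad \kappa(g)=g/\omega(g).$$

**Lemma 2.** (i) The function $\omega$ is smooth on $[0,\infty)$, with $\omega\ge4$, $0<\omega'\le2$ and $\omega''<0$. The function $\kappa$ has a positive derivative and increases to $2/\pi$.

(ii) Given $\beta$, the $\xi_i$ are i.i.d. with mean $m=\Sigma^{1/2}\beta/\sqrt{\omega(g)}$, and $Ee^{u^T(\xi_i-m)}\le e^{|u|^2/2}$ for all $u$. For a unit vector $u$ and $H(t)=t^3-3t$,
$$EH(u^T\xi_i)=-\omega'(g)(u^Tm)^3,\qquad EH(u^T\xi_i)^2=6 .$$

*Proof.* (i) Put $c(g)=2EF'(\sqrt g\,Z)$. By the heat equation, $c$ is smooth on $[0,\infty)$ and $c'(g)=EF'''(\sqrt g\,Z)$. In particular $\omega(0)=4$ and $\omega'(0)=2$.

The logistic law is a mixture of $N(0,V)$ laws with $V>0$ non-degenerate (Andrews and Mallows, 1974). With $\mu_j=E(V+g)^{-j/2}$ we therefore have $c=\sqrt{2/\pi}\,\mu_1$, and
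$$\omega'=\frac{\pi\mu_3}{2\mu_1^3},\qquad \omega''=\frac{3\pi(\mu_3^2-\mu_1\mu_5)}{4\mu_1^4}.$$
The $\mu_j$ are finite at $g=0$ as well, because the derivatives of $c$ are bounded. The strict Cauchy–Schwarz inequality gives $\omega''<0$. Concavity gives $\kappa'\ge\omega(0)/\omega^2>0$. Finally $\sqrt g\,\mu_1\to1$, so $\kappa\to2/\pi$.

(ii) Given $\beta$, the vector $\xi_i$ has density $2F(\xi^T\Sigma^{1/2}\beta)$ with respect to $N(0,I)$. Gaussian integration by parts gives the mean $c(g)\Sigma^{1/2}\beta$ and
$$EH(u^T\xi_i)=2c'(g)(u^T\Sigma^{1/2}\beta)^3 .$$
Now use $\omega'=-2c'/c^3$. Since $H^2$ is even, its mean is the Gaussian one. Since $F$ is log-concave, (c) shows that every exponential tilt of the law of $\xi_i$ has covariance at most $I$. This bounds the moment generating function. ∎

### 8.4 Separation of hyper-parameters

**Lemma 3.** In the setting of Theorem 1 or 2, for each $\varepsilon>0$ there is an event $\mathcal E$, determined by the data, such that for all $T,T'\in\mathcal T$
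$$P_T(\mathcal E)\ge1-\varepsilon,\qquad E_T\Big[1_{\mathcal E}\sqrt{\mathrm{ML}(T')/\mathrm{ML}(T)}\Big]\le Ce^{-cD(T-T')^2}.$$

*Proof.* We distinguish three cases:

* Case A: the setting of Theorem 2.
* Case B: the setting of Theorem 1 with $J_2\ge J_1$.
* Case C: the setting of Theorem 1 with $J_2<J_1$.

Always $D(T-T')^2\le Cn$, and in Cases A and B also $D(T-T')^2\le Cnv^3$. The lemma is trivial when $\mathcal T$ has bounded $D$-diameter. So we may assume that $n$ exceeds a large constant, and in Cases A and B that $nv$ does too.

*Step 1: the event.* Let $\bar\xi_1,\bar\xi_2$ be the means of the $\xi_i$ over two disjoint sets of $\lfloor n/2\rfloor$ samples. Put $\zeta_j=\sqrt n(\bar\xi_j-m)$ and
$$U_1=\bar\xi_1^TP\bar\xi_2=|Pm|^2+n^{-1/2}(\zeta_1+\zeta_2)^TPm+n^{-1}\zeta_1^TP\zeta_2 .$$
Here $|Pm|^2=(g-\beta^T\Sigma_L\beta)/\omega(g)\le\kappa(g)$. Since $N\le nv$,
$$E(U_1-|Pm|^2)^2\le Cv/n,\qquad E|P\bar\xi_1|^2\le Cv. \tag{8}$$

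With probability at least $1-\varepsilon/4$ we have $g\le g_0:=4a_1/\varepsilon$. Define $t_0>0$ by $3t_0=2/\pi-\kappa(g_0)$. By (8), the event $\mathcal E_1=\{U_1\le2/\pi-2t_0\}$ has probability at least $1-\varepsilon/2$. In Case C, take $\mathcal E=\mathcal E_1$.

In Cases A and B, let $u=P\bar\xi_1/|P\bar\xi_1|$. By (b) and the bound on $g$, we have $|Pm|^2\ge cv$ with probability at least $1-\varepsilon/3$. Since $u^T\bar\xi_2=U_1/|P\bar\xi_1|$ and $nv$ is large, (8) gives a constant $c_0>0$ such that $\mathcal E_2=\{u^T\bar\xi_2\ge c_0\sqrt v\}$ has probability at least $1-\varepsilon/2$. Take $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

*Step 2: three estimates.* Put $A=T-T'$, $D=D(A)$ and $r=\delta D$. The small constant $\delta$ is chosen last, and the constants below do not depend on it. We may assume $r\ge1$.

For a vector $z$ and a matrix $B$, each of the following holds with probability at least $1-2e^{-r^2}$:
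$$|z^T\zeta_j|\le Cr|z|,\qquad |\zeta_1^TB\zeta_2|\le C(r\|B\|_F+r^2\|B\|),$$
$$|\beta^TB\beta-\operatorname{tr}BT|\le C(r\|B\|_F+r^2\|B\|).$$
These are the usual Gaussian bounds. The first two apply given $\beta$, because Lemma 2(ii) dominates their moment generating functions by Gaussian ones.

As $N\le n$, $\|\Sigma_L\|_F^2\le1/n$ and $r\le\sqrt n$, they give
$$\Big|U_1-\frac{g-\operatorname{tr}T\Sigma_L}{\omega(g)}\Big|\le\frac{Cr}{\sqrt n}. \tag{9}$$
For small $\delta$ the right side is below $t_0$. Since $(g-a_1)/\omega(g)\to2/\pi$ as $g\to\infty$, inequality (9) and $\mathcal E_1$ force $g\le g_1$ for a constant $g_1$.

In Cases A and B, let $\hat H$ be the median-of-means estimate of $EH(u^T\xi)$ from the second set of samples, with $\lceil8r^2\rceil$ blocks. Given $\beta$ and $u$, its error is at most $Cr/\sqrt n$ with probability at least $1-e^{-r^2}$ (Lugosi and Mendelson, 2019). Also $|u^T(\bar\xi_2-m)|\le Cr/\sqrt n\le c_0\sqrt v/2$. On $\mathcal E_2$, the statistic $U_2=-\hat H/(u^T\bar\xi_2)^3$ therefore satisfies
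$$|U_2-\omega'(g)|\le\frac{Cr}{\sqrt{nv^3}}. \tag{10}$$

Finally, put $\Gamma=M^{1/2}(n\Sigma)^{-1/2}$, $\tilde A=M^{1/2}AM^{1/2}$ and $U_3=n\,\bar\xi_1^T\Gamma\tilde A\Gamma\bar\xi_2$. We have $\|\Gamma\|\le1$, $\|\tilde A\|\le a_1$ and $\|\tilde A\|_F\le D$, and
$$\sqrt n\,\Gamma\bar\xi_j=M^{1/2}\beta/\sqrt{\omega(g)}+\Gamma\zeta_j .$$
The tail bounds give $|\tilde AM^{1/2}\beta|\le C(D+r)$. Expanding $U_3$ and using $r\le D$, we obtain
$$\Big|U_3-\frac{\operatorname{tr}(MAMT)}{\omega(g)}\Big|\le CrD. \tag{11}$$

Let $\mathcal A_T$ be the set of data for which some $g\in[0,g_1]$ satisfies (9), (11) and, in Cases A and B, (10). We have shown that $P_T(\mathcal E\setminus\mathcal A_T)\le Ce^{-r^2}$. Define $\mathcal A_{T'}$ in the same way, with the same three statistics. If these two sets are disjoint, the Cauchy–Schwarz inequality bounds the expectation in the lemma by $Ce^{-r^2/2}$, as required.

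*Step 3: disjointness.* Suppose that a data set lies in both, with values $g$ and $g'$. On $[0,g_1]$, both $-\omega''$ and $\kappa'$ are bounded away from zero.

In Cases A and B, (10) gives $|g-g'|\le Cr/\sqrt{nv^3}$. Then (9) gives
$$nv^3(\operatorname{tr}A\Sigma_L)^2\le Cr^2 .$$
In Case B the left side is at least $D^2/2$, which is impossible for small $\delta$.

In Case A, subtract the two versions of (11). Since $|\operatorname{tr}(MAMT')|\le CD\sqrt{J_1}\le CD\sqrt n$ and $v\ge v_0$,
$$\|A\|_M^2\le CrD+CD\sqrt n\,|g-g'|\le CrD .$$
Hence $D^2\le C\delta D^2$, which is again impossible.

In Case C, write $A=\Delta I$ with $\Delta=\tau^2-\tau'^2$, so that $D^2\le2J_1\Delta^2$. Put $\theta=\tau^2/\omega(g)$ and $\theta'=\tau'^2/\omega(g')$. By (11), $|\theta-\theta'|\le C\delta|\Delta|$. By (9) and $J_1\le n$,
$$|\kappa(g)-\theta d-\kappa(g')+\theta'd|\le C\delta|\Delta| .$$
It follows that $|g-g'|\le C\delta|\Delta|$. Then $|\Delta|=|\theta\omega(g)-\theta'\omega(g')|\le C\delta|\Delta|$, a contradiction for small $\delta$. ∎

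### 8.5 Proofs of Theorems 1 and 2 and the Proposition

Fix the true $T$. Put $\Lambda(T')=\mathrm{ML}(T')/\mathrm{ML}(T)$ and $s=2G$, with $G=1$ in Theorem 1. Integrating Lemma 1 along a segment gives, under $P_T$,
$$\big\|\Lambda(T')^{1/s}-\Lambda(T'')^{1/s}\big\|_s\le Cs\,D(T'-T''). \tag{12}$$
We use part (ii) of that lemma for Theorem 1, and part (i) with $v\ge v_0$ for Theorem 2. The same argument with exponent two bounds the total variation distance between the laws of the data:
$$\mathrm{TV}(T',T'')\le C\,D(T'-T''). \tag{13}$$

*The EB estimator.* We follow the method of Ibragimov and Has'minskii (1981). For $R\ge1$, consider the shell $\{T'\in\mathcal T:R\le D(T'-T)\le2R\}$. Put $t=s^{-2}R^{-3}$. For each $j\ge0$ the shell has a net of mesh $t2^{-j}$ with at most $(6R2^j/t)^G$ points. Link each point to a nearest point of the preceding net.

By (12), the sum over levels of the largest increment of $\Lambda^{1/s}$ along a link has expectation at most
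$$\sum_{j\ge1}(6R2^j/t)^{1/2}\,Cs\,t2^{-j}\le Cs\sqrt{Rt}=C/R .$$
If $\Lambda\ge1$ somewhere on the shell, then by continuity either this sum is at least $1/2$, or $\sqrt\Lambda\ge2^{-G}$ at a point of the coarsest net. By Lemma 3,
$$P_T\Big(\mathcal E,\ \sup_{\text{shell}}\Lambda\ge1\Big)\le C/R+C(12s^2R^4)^Ge^{-cR^2}.$$
Sum over $R=2^jR_0$, $j\ge0$, where $R_0^2$ is a large multiple of $G\log(eG)$. With probability at least $1-2\varepsilon$, we then have $\Lambda<1$ wherever $D(T'-T)\ge R_0$. Since $\Lambda(\hat T)\ge1$, both upper bounds follow.

*The posterior in Theorem 1.* We may assume that $J$ is large. Let $R\ge R_0$, and integrate over $\tau'^2\in[a_0,a_1]$. On the event just described, $\int_{D\ge R}\Lambda\le\int_{D\ge R}\sqrt\Lambda$. By Lemma 3, the last integral has expectation on $\mathcal E$ at most $CJ^{-1/2}\int_R^\infty e^{-cx^2}dx$.

By (13), $E_T|\Lambda-1|\le CD$. For small $t$, Markov's inequality therefore gives $\int_{D\le t}\Lambda\ge tJ^{-1/2}/2$ with probability at least $1-Ct$. Choose $t$ small and then $R$ large. This makes the expected posterior mass of $\{D\ge R\}$ at most $4\varepsilon$.

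*Lower bounds.* By (13), two values of $\tau^2$ at distance $2c\min(1,J^{-1/2})$ have $\mathrm{TV}\le1/2$ when $c$ is small. The two-point argument proves Theorem 1(ii).

For Theorem 2(ii), let $T_0$ be the center of the ball and let $A_1,\dots,A_G$ be $D$-orthonormal directions. Consider the vertices $T_0+t\sum_j\pm A_j$, for a small constant $t$. Neighboring vertices have $\mathrm{TV}\le1/2$. By Assouad's lemma (Tsybakov, 2009), at some vertex an estimator gets at least $G/4$ signs wrong on average. It thus gets at least $G/8$ wrong with probability at least $1/8$. Each wrong sign adds at least $t^2$ to $D^2$.

For $s=2$, the proof of Lemma 1(i) only uses that $\ell_i'$ and $\ell_i'^2+\ell_i''$ are conditionally centered with bounded variances. It therefore covers the continuous response as well. ∎

*Proof of the Proposition.* Given $X$, the responses are the signs of a centered Gaussian vector with covariance $(I+\tau^2XX^T)/(1+\tau^2d)$. Their Fisher information for $\tau^2$ is at most that of this vector, which equals
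$$\frac1{2\tau^4}\big\|(I+\tau^2XX^T)^{-1}-(1+\tau^2d)^{-1}I\big\|_F^2 .$$
Replacing $XX^T$ by $XQX^T$ changes the inverse by a matrix of rank at most $N$ and norm at most one. The information is therefore at most $C(N+\|XQX^T-dI\|_F^2)$, whose expectation is at most $CJ_1$. The two-point argument finishes the proof. ∎

### 8.6 Proof of Theorem 3

*Part (i).* Put $k=N+nd\le n$. We couple the two posteriors so that their linear predictors at $X_0$ differ by $o_P(\sqrt{k/n})$. We then show that this is negligible relative to the posterior spread.

*Step 1: coordinates.* In blocks $H$ and $L$, corresponding to $P$ and $Q$, put
$$R=\begin{pmatrix}I&0\\T_{LH}T_{HH}^{-1}&(T_{LL}-T_{LH}T_{HH}^{-1}T_{HL})^{1/2}\end{pmatrix},\qquad \Omega=\begin{pmatrix}T_{HH}^{-1}&0\\0&I\end{pmatrix}.$$
Then $\beta=Rw$ with $w\sim N(0,\Omega^{-1})$. Define $\tilde R,\tilde\Omega$ from $\tilde T$ in the same way, and put $B=\tilde R-R$. By (2), these matrices are bounded and Lipschitz in $T$. Hence $\|B\|$ and $\|\tilde\Omega-\Omega\|$ are $o_P(1)$. Also $B=QB$ and $\tilde\Omega-\Omega=(\tilde\Omega-\Omega)P$.

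Let $w$ be a draw from the true posterior, with $\eta=XRw$ and $\ell'=Y-F(\eta)$. Its joint law with the data is that of the model. So $E|Pw|^2$, $E|QX^T\ell'|^2$ and $E\|XQ\|_F^2$ are at most $Ck$. By (d), $\|XQ\|=O_P(1)$.

The posterior mean $\bar w$ satisfies $Q\bar w=QR^TQX^TE(\ell'\mid\mathcal D)$, so $|\bar w|^2=O_P(k)$. By (c), any matrix $\Gamma$ determined by $(\mathcal D,\tilde T)$ satisfies
$$E(|\Gamma w|^2\mid\mathcal D,\tilde T)\le C\|\Gamma\|_F^2+\|\Gamma\|^2|\bar w|^2 .$$
Consequently the four vectors
$$(\tilde\Omega-\Omega)w,\qquad B^TX^T\ell',\qquad XBw,\qquad \sqrt n\,\Sigma^{1/2}Bw \tag{14}$$
have conditional second moments $o_P(k)$.

*Step 2: coupling.* Let $U$ and $\tilde U$ be the negative log posterior densities of $w$ under $T$ and $\tilde T$. Both are strongly convex with Lipschitz gradients. We use the standard synchronous coupling: run their Langevin diffusions with one Brownian motion. The pair has a unique stationary law, and a draw $(w,\tilde w)$ from it has the two posteriors as marginals.

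Put $\Delta=\tilde w-w$. Stationarity of $|\Delta|^2$ shows that $\Delta^T\{\nabla\tilde U(\tilde w)-\nabla U(w)\}$ has mean zero given $(\mathcal D,\tilde T)$. With $\tilde\eta=X\tilde R\tilde w$ and $f=F(\tilde\eta)-F(\eta)$, this expression equals
$$\Delta^T\tilde\Omega\Delta+f^T(\tilde\eta-\eta)+\Delta^T(\tilde\Omega-\Omega)w-f^TXBw-\Delta^TB^TX^T\ell' .$$
The first two terms add up to at least $c|\Delta|^2+4|f|^2$. By the Cauchy–Schwarz inequality and (14), both $|\Delta|$ and $|f|$ are $o_P(\sqrt k)$.

*Step 3: the new individual.* The two coefficient vectors differ by $z=\tilde R\Delta+Bw$. Let $P_1$ project on the eigenvectors of $\Sigma$ with eigenvalue above $C_1/n$, for a large constant $C_1$. By Step 2, (14) and (d),
$$\sqrt n\,|\Sigma^{1/2}(I-P_1)z|+|X(I-P_1)z|=o_P(\sqrt k).$$

The rank of $P_1$ is at most $n/C_1$. The Vapnik–Chervonenkis inequality for slabs therefore gives the following, with probability tending to one. For every $u$ in the range of $P_1$, at least half of the samples satisfy $|X_iu|\ge|\Sigma^{1/2}u|/4$.

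Apply this to $u=P_1z$. Among those samples, choose $i$ at which each of $\eta$, $f$ and $X(I-P_1)z$ is in absolute value at most three times its root mean square. This is possible, because the three conditions exclude at most $n/3$ samples.

Then $\eta_i=O_P(1)$ and $f_i=o_P(\sqrt{k/n})$. Inverting $F$ gives $X_iz=\tilde\eta_i-\eta_i=o_P(\sqrt{k/n})$. Hence $|\Sigma^{1/2}P_1z|=o_P(\sqrt{k/n})$. Since $X_0$ is independent of $z$,
$$X_0z=o_P(\sqrt{k/n}). \tag{15}$$

*Step 4: posterior spread.* Let $V$ be the true posterior covariance of $\beta$, in the eigenbasis of $\Sigma$. The Cramér–Rao inequality for location gives $V_{jj}\ge(1/a_0+|X_{\cdot j}|^2/4)^{-1}$. Therefore
$$\operatorname{tr}\Sigma V\ge c\sum_j\frac{\min(\lambda_j,1/n)}{1+|X_{\cdot j}|^2/(n\lambda_j)} .$$
The numerators add up to $k/n$, and each denominator has mean two. The inequalities of Jensen and Markov give $1/\operatorname{tr}\Sigma V=O_P(n/k)$. By (b), the same holds for $1/(X_0VX_0^T)$.

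The law of $X_0\beta$ given $(\mathcal D,X_0)$ is log-concave. By (c), its density is bounded by $O_P(\sqrt{n/k})$. Together with (15), this proves that $\sup_u|\Pi_{\tilde T}(u)-\Pi_T(u)|\to0$ in probability.

If $J\to\infty$, Theorem 1 allows us to take for $\tilde T$ either the EB estimator or a posterior draw. Averaging over the draw gives the statement for the hybrid distribution.

*Part (ii).* The assumptions imply $v\to0$, and hence $\|\Sigma\|\to0$. We first show that $\bar\beta=E(\beta\mid\mathcal D)$ satisfies $E|\Sigma^{1/2}\bar\beta|^2\to0$.

The eigenvalues above $n^{-3/2}$ add up to at most $v+Jn^{-1/2}$. Their contribution thus vanishes, by Jensen's inequality. Let $\Sigma_0$ be the remaining part of $\Sigma$. Since $\bar\beta=\tau^2X^TE(\ell'\mid\mathcal D)$, fact (d) gives
$$E|\Sigma_0^{1/2}\bar\beta|^2\le Cn(\operatorname{tr}\Sigma_0^2+n\|\Sigma_0\|^2)\le C(J+1)/n .$$

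Let $\beta,\beta'$ be two independent posterior draws. The posterior covariance is at most $\tau^2I$, so $\beta^T\Sigma\beta'\to0$ in probability. Also $\beta^T\Sigma\beta\to\tau^2$ in probability. The conditional characteristic function $\chi(t)=E(e^{itX_0\beta}\mid\mathcal D,X_0)$ therefore satisfies
$$E\chi(t)\to e^{-t^2\tau^2/2},\qquad E|\chi(t)|^2=Ee^{-t^2(\beta-\beta')^T\Sigma(\beta-\beta')/2}\to e^{-t^2\tau^2}.$$
So the conditional law of $X_0\beta$ tends to $N(0,\tau^2)$ in probability.

A calibrated limit would then satisfy $F^{-1}(\hat q)\to\tau\,\Phi^{-1}(0.975)$ in probability for every $\tau^2$. This would estimate $\tau^2$ consistently. Since $J$ is bounded, that contradicts (13) for two fixed, sufficiently close values of $\tau^2$. ∎

## References

Andrews, D.F. and Mallows, C.L. (1974). Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B*, **36**, 99–102.

Bonnet, A. (2016). Heritability estimation of diseases in case-control studies. arXiv:1611.02910.

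Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, **22**, 366–389.

Brillinger, D.R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv preprint.

Dicker, L.H. and Erdogdu, M.A. (2017). Flexible results for quadratic forms with applications to variance components estimation. *Ann. Statist.*, **45**, 386–414.

Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

Golan, D., Lander, E.S. and Rosset, S. (2014). Measuring missing heritability: inferring the contribution of common variants. *Proc. Natl. Acad. Sci.*, **111**, E5272–E5281.

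Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Ignatiadis, N. and Lolas, P. (2020). σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.

Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. *Ann. Statist.*, **41**, 177–195.

Jiang, J. et al. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Statist.*, **44**, 2127–2160.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.*, **31**.

Küchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. *Statist. Papers*, **36**.

Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

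Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, **19**, 1145–1190.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Van de Wiel, M.A., Te Beest, D.E. and Münch, M. (2017). Learning from a lot: Empirical Bayes in high-dimensional prediction settings. arXiv:1709.04192.

Veerman, J.R., Leday, G.G.R. and Van de Wiel, M.A. (2019). Estimation of variance components, heritability and the ridge penalty in high-dimensional generalized linear models. arXiv:1902.02623.
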